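\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{proposition*}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Error Bounds for Implicit Probabilistic Integrators\\
on Superlinear and Stiff ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen and extend the convergence theorem for the implicit probabilistic
Adams--Moulton integrators of \citet{teymur18}. That theorem requires a global
Lipschitz constant $L$ and a step-size $h\lesssim 1/L$. We first replace global
Lipschitz continuity by local Lipschitz continuity and an angle condition that
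allows arbitrarily fast growth. For every number of steps, we obtain matching
upper and lower bounds on all moments of the maximal error: a noise scale
$\eta\propto h^\rho$ contributes exactly $h^{\rho+1/2}$. We then remove the
restriction on $hL$ for dissipative problems in $\R^d$. As the stiffness grows,
the worst-case error of the probabilistic backward Euler method on $[0,T]$ is
asymptotic to $T\eta\sqrt{2(d-1)\log(hL)}$ when $d\ge2$, so that half an order
and a logarithm are lost. When $d=1$ there is no such loss. We discuss what
this means for calibration, and determine exactly which scalar polynomial
equations the method can solve.
\end{abstract}

\section{Setting, motivation and background}\label{sec:setting}

We consider the initial value problem (IVP)
\begin{equation}\label{ivp}
\dot x=f(x),\qquad x(0)=X_0\in\R^d,\qquad 0\le t\le T,
\end{equation}
which may be the forward model in a Bayesian inverse problem. Model parameters
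are held fixed and omitted from the notation. With $h=T/N$, a randomised
integrator returns a random sequence $Z_{0:N}$ in place of the unknown values
$X_i=x(ih)$. The spread of this sequence is meant to represent discretisation
error, and is passed on to any inference that uses it. We therefore need to
know how large an error the randomisation itself creates.

\citet{teymur18} proposed an implicit integrator of this kind, built on the
$s$-step Adams--Moulton (AM) formula and governed by a scale $\eta=kh^\rho$.
Their theorem assumes that $f$ is globally $L$-Lipschitz and that
$h\beta_{-1}L<1$, where $\beta_{-1}$ is the implicit AM coefficient. It states
that \textit{(i)} the stepping density is well defined, \textit{(ii)} each step
differs from the deterministic one by $O(h^{\rho+1})$ in every moment, and
\textit{(iii)} the mean-square order is $s+1$ if $\rho\ge s+\frac12$.

Each hypothesis excludes an important class of problems. The first fails for
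every non-linear polynomial field, including the FitzHugh--Nagumo model on
which the method was tested. The second fails in the stiff regime $hL\gg1$,
which is the usual reason for choosing an implicit method. We analyse the same
integrator, unmodified, in both situations.

\subsection{Convergence of randomised integrators}

\citet{conrad17} proved mean-square convergence for one-step methods with
centred Gaussian perturbations, and \citet{teymur16} did so for
Adams--Bashforth methods. Multistep schemes for stochastic equations with small
noise had earlier been studied by \citet{buckwar06}.

The closest general results are those of \citet{lie19}, extended to operator
equations by \citet{lie22}. They concern one-step methods and bound the maximal
error. For perturbations of size $h^{\rho+1}$, \citet{lie19} obtain a noise
contribution $h^{\rho+1/2}$ in the independent centred case and $h^\rho$ in
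general. They also treat backward Euler for dissipative fields of polynomial
growth, with $\rho\ge1$. These results take the size of the perturbations as a
hypothesis. For the integrator studied here that size depends on $f$, and
determining it is a large part of the problem. Moreover, the perturbations are
in general neither independent nor centred. Statement \textit{(iii)} above was
originally deduced from a result formulated for centred noise; we supply the
estimate of the bias which that step needs.

\subsection{Superlinear growth and stiffness}

For stochastic equations with superlinear drift, \citet{higham02} reduced
strong convergence to moment bounds by localisation. \citet{hutzenthaler11}
showed that rare excursions destroy those bounds for the explicit Euler method,
and \citet{mao13} established them for implicit one-step methods. Our first
theorem uses the same idea of weighing the probability of an excursion against
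its size.

Error bounds that do not depend on stiffness are the subject of B-convergence
theory \citep{frank81,hairer96}, whose contraction estimates we also use.
Recent implicit randomised methods with strong stability properties include the
Runge--Kutta scheme of \citet{eisenmann26} and the Adams schemes of
\citet{zhu26}, while \citet{bosch26} treats stiffness within the filtering
approach. These are different algorithms, and their analysis does not apply to
the non-Gaussian stepping density below. We know of no earlier error bound for
that density when $hL$ is large.

\section{The integrator and our results}\label{sec:method}

Fix $s\ge0$ and let $\beta_{-1},\dots,\beta_{s-1}$ be the AM coefficients. They
sum to one, and $\beta:=\beta_{-1}>0$. The case $s=0$ is backward Euler
($\beta=1$) and $s=1$ is the trapezoidal rule ($\beta=\frac12$). Put
\[
\tau=\beta h,\qquad \sigma=\tau\eta,\qquad G(z)=z-\tau f(z),\qquad
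b_i=Z_i+h\sum_{j=0}^{s-1}\beta_jf(Z_{i-j}).
\]
Deterministic starting values $Z_0=X_0,Z_1,\dots,Z_{i_0}$ are given, where
$i_0=\max(s-1,0)$. A classical AM step solves $G(v_i)=b_i$. The integrator of
\citet{teymur18} instead samples from
\begin{equation}\label{kernel}
p(Z_{i+1}=z\mid Z_{\le i})=\frac1{K(b_i)}
\exp\Big(-\frac{|G(z)-b_i|^2}{2\sigma^2}\Big),
\end{equation}
where $K(b_i)$ is the normalising constant. We write $\xi_i=Z_{i+1}-v_i$ for
the perturbation, $\bar Z$ for the classical AM solution with the same starting
values, and $E_h=\max_i|\bar Z_i-X_i|$ for its error. The Euclidean norm is
$|\cdot|$, and $\|Y\|_r=(\E|Y|^r)^{1/r}$. All proofs are in the Appendix.

\subsection{Mathematical properties for a fixed vector field}

Since \eqref{kernel} sees every root of $G(z)=b_i$, however remote, some global
condition on $f$ is unavoidable. We ask only that $f$ does not point almost
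directly outwards where it is superlinear: for some $\kappa\in[0,1)$ and
$\alpha\ge0$,
\begin{equation}\label{angle}
\langle f(z),z\rangle\le\kappa\,|f(z)|\,|z|+\alpha(1+|z|^2)
\qquad\text{for all }z\in\R^d .
\end{equation}
Globally Lipschitz and one-sided Lipschitz fields satisfy \eqref{angle} with
$\kappa=0$. No bound is placed on the growth of $|f|$ or of its local Lipschitz
constants.

\begin{theorem}\label{thm:fixed}
Let $f$ be locally Lipschitz and satisfy \eqref{angle}, and let the solution of
\eqref{ivp} exist on $[0,T]$. Fix $s\ge0$, suppose that the starting values
tend to $X_0$ as $h\to0$, and let $\eta=kh^\rho$ with $k,\rho>0$. There are
positive constants $c$ and $C_r$, independent of $h$, such that for all
sufficiently small $h$ and all $r\ge1$:
\begin{enumerate}
\item[(i)] For every history, \eqref{kernel} is a probability density and
$G(v_i)=b_i$ has a solution. The sequence $\bar Z$ is unique, and $E_h\to0$.
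\item[(ii)] For any measurable choice of $v_i$, we have
$\|\xi_i\|_r\le C_rh^{\rho+1}$ for $i_0\le i<N$.
\item[(iii)] The maximal error satisfies
\[
c\,\big(E_h+h^{\rho+1/2}\big)\le
\Big\|\max_{0\le i\le N}|Z_i-X_i|\Big\|_r\le
C_r\big(E_h+h^{\rho+1/2}\big).
\]
In particular, if $x\in C^{s+2}$ and the starting errors are $O(h^{s+1})$, then
the method has order $s+1$ if and only if $\rho\ge s+\frac12$.
\end{enumerate}
\end{theorem}

The theorem includes the methods with $s\ge2$, although these are unstable in
regions where $f$ is stiff. The reason is that the moments of an implicit
method can grow by only a constant factor per step, hence by $e^{C/h}$ in
total. The probability of leaving a neighbourhood of the solution is at most
$C\exp(-ch^{-1-2\rho})$, which more than compensates.

\subsection{Extension to stiff problems}

The constants in Theorem~\ref{thm:fixed} depend on $f$. To make the dependence
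on stiffness explicit, suppose now that, for some $0\le\mu\le L$ and all
$z,z'$,
\begin{equation}\label{stiff}
|f(z)-f(z')|\le L|z-z'|,\qquad
\langle f(z)-f(z'),z-z'\rangle\le\mu|z-z'|^2 .
\end{equation}
We call $f$ \emph{dissipative} if $\mu=0$. In that case parts
\textit{(i)}--\textit{(iii)} below hold for every step-size.

\begin{theorem}\label{thm:stiff}
Assume \eqref{stiff}, let $\eta>0$ and $\tau\mu<1$, and put
$\Lambda=(1+\tau L)/(1-\tau\mu)$. There is a constant $C$, depending only on
$d$, such that the following hold for all $r\ge1$.
\begin{enumerate}
\item[(i)] For every $s$, \eqref{kernel} is a probability density, $v_i$ is
unique, and
\[
\|\xi_i\|_r\le\frac{\sigma}{1-\tau\mu}
\Big(\sqrt{2(d-1)\log\Lambda}+C\sqrt r\Big).
\]
\end{enumerate}
Suppose in addition that $s\in\{0,1\}$ and $\tau\mu\le\frac12$.
\begin{enumerate}
\item[(ii)] $\big\|\max_i|Z_i-\bar Z_i|\big\|_r\le
e^{2\mu T}\beta T\eta\,\big(\sqrt{2(d-1+s)\log\Lambda}+C\sqrt r\big)$.
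\item[(iii)] If $d=1$ and $s=0$, then
$\max_i\|Z_i-\bar Z_i\|_2\le e^{2\mu T}\eta\sqrt{3Th}$, whatever the value
of $L$.
\item[(iv)] If $\tau L\le\frac12$, then
$\max_i\|Z_i-\bar Z_i\|_2\le Ce^{2\mu T}\eta\,(\sqrt{Th}+ThL)$.
\end{enumerate}
\end{theorem}

The restriction to $s\in\{0,1\}$ is natural, as these are the only A-stable AM
methods. For them the classical estimate
$E_h\le e^{2\mu T}Th^{s+1}\max_t|x^{(s+2)}(t)|$ does not involve $L$, so
\textit{(ii)}--\textit{(iv)} also control the error relative to $X$.

When $d\ge2$, the bound in \textit{(ii)} exceeds the fixed-field rate
$\eta\sqrt h$ by half an order and a logarithmic factor. Both losses really
occur, even for convex gradient flows which the classical method solves
exactly.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $s\in\{0,1\}$ and $\varepsilon\in(0,1)$. Let $a>0$ and $\nu\ge0$
satisfy $a+\nu<d-1$, and also $\nu<1$ if $s=1$. There is
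$\lambda_0=\lambda_0(d,a,\nu,\varepsilon)$ with the following property.
Whenever $\eta>0$, $hL\ge\lambda_0$ and $N\le(hL)^\nu$, there is a smooth
convex function $\Phi$ such that $f=-\nabla\Phi$ is $L$-Lipschitz, the solution
from $X_0=0$ is linear in $t$, $\bar Z=X$, and
\[
\Pb\Big(|Z_N-X_N|\ge\beta T\eta\sqrt{2a\log(hL)}\Big)\ge1-\varepsilon .
\]
\end{theorem}

Taking $N=1$ and $\nu=0$ shows that the factor $2(d-1)$ in
Theorem~\ref{thm:stiff}\textit{(i)} cannot be reduced. For the global error,
let $\mathcal E(h,L)$ be the supremum of $\|\max_i|Z_i-\bar Z_i|\|_r$ over all
dissipative $L$-Lipschitz fields.

\begin{corollary*}
Fix $T$, $r\ge1$ and $d\ge2$, and let $h\to0$.
\begin{enumerate}
\item[(i)] Let $L=h^{-\gamma}$, with $\gamma>d/(d-1)$ if $s=0$ and $\gamma>2$
if $s=1$. Then $\mathcal E(h,L)\asymp\eta\sqrt{\log(1/h)}$.
\item[(ii)] If $s=0$ and $\log L/\log(1/h)\to\infty$, then
$\mathcal E(h,L)\sim T\eta\sqrt{2(d-1)\log(hL)}$.
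\end{enumerate}
\end{corollary*}

\subsection{Calibration and the choice of $\eta$}

\citet{teymur18} recommend $\rho=s+\frac12$, with support from experiments.
Theorem~\ref{thm:fixed} shows that, for a fixed smooth problem, this is the
only exponent at which the noise contributes an error of exact order $h^{s+1}$.
By Theorem~\ref{thm:stiff}, the recommendation remains safe for scalar backward
Euler at any stiffness, and for $s\in\{0,1\}$ in any dimension while
$L=O(h^{-1/2})$.

For very stiff systems it must change. In the range of part \textit{(i)} of the
Corollary, $\eta=kh^\rho$ gives $\mathcal E=O(h^{s+1})$ if and only if
$\rho>s+1$. No value of $\rho$ gives convergence uniformly over all $L$. The
choice
\[
\eta=\frac{k\,h^{s+1}}{\sqrt{\log(2+hL)}}
\]
gives $\mathcal E=O(h^{s+1})$ uniformly in $L$, and in the range of the
Corollary it is the largest such choice up to a constant.

Alternatively, for continuously differentiable $f$, one can multiply
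\eqref{kernel} by $\det DG(z)$. The residuals $G(Z_{i+1})-b_i$ then become
independent centred Gaussians, and the proof of
Theorem~\ref{thm:stiff}\textit{(iv)} gives the bound
$Ce^{2\mu T}\eta\sqrt{Th}$ for all $L$. The resulting scheme is the familiar
drift-implicit method with additive noise. This comparison identifies the
missing Jacobian as the cause of the order reduction.

\section{Illustrative examples}\label{sec:examples}

\subsection{Polynomial vector fields}

The FitzHugh--Nagumo field is
\[
f(z)=\big(\theta_3(z_1-z_1^3/3+z_2),\;
-(z_1-\theta_1+\theta_2z_2)/\theta_3\big),\qquad\theta_3>0 .
\]
Its cubic term contributes $-\theta_3z_1^4/3\le0$ to $\langle f(z),z\rangle$,
so \eqref{angle} holds and Theorem~\ref{thm:fixed} applies for every $s$. The
same is true of the Lorenz system, whose quadratic terms cancel in
$\langle f(z),z\rangle$. For scalar polynomials, \eqref{angle} is also
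necessary.

\begin{proposition*}
Let $d=1$, let $f$ be a polynomial that does not satisfy \eqref{angle}, and let
$\eta=kh^\rho$ with $k,\rho>0$. Then, for every $s$, $\max_i|Z_i|\to\infty$ in
probability as $h\to0$.
\end{proposition*}

Thus the method converges for a scalar polynomial exactly when that polynomial
is affine, or has odd degree and negative leading coefficient. It diverges for
the logistic equation $\dot x=x(1-x)$, even from the stable equilibrium
$X_0=1$.

\subsection{A spurious equilibrium}

The field in Theorem~\ref{thm:lower} has a simple shape. It moves points at a
nearly constant speed along an axis, and pushes them strongly into a funnel
around that axis. Upstream the funnel is a cone. Downstream it is a channel,
narrower by a factor of about $hL$ in each of the $d-1$ transverse directions.

Suppose the state is near the tip of the cone, and a classical step would move
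it a distance $R\sigma$ into the channel. Under \eqref{kernel}, staying in the
cone is penalised by a factor of about $e^{-R^2/2}$, while entering the channel
is penalised by its relative volume $(hL)^{-(d-1)}$. If $R^2$ is sufficiently
far below $2(d-1)\log(hL)$, the integrator stays where it is, step after step,
as the true solution moves away. The mechanism is related to the entropic
forces created by stiff constraints in statistical mechanics \citep{fixman74}.

\section{Conclusions and remaining questions}

We have found the exact order of the error of the implicit probabilistic AM
integrators without a global Lipschitz condition. For very stiff dissipative
systems we have found the exact worst-case order of the two A-stable methods,
together with the leading constant for backward Euler.

Three questions are left open. For $d\ge2$ and $L=h^{-\gamma}$, our bounds do
not determine the worst-case order when $\gamma$ lies between $\frac12$ and the
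thresholds in the Corollary. For the trapezoidal rule, the factor under the
square root is only located between $2(d-1)$ and $2d$. Finally, like the
original theorem, our results concern the density \eqref{kernel}. They do not
cover the Jacobian-dependent scaling matrix or the linearised sampler which
\citet{teymur18} use in their experiments.

\section*{Appendix -- Estimates for a single step}

Write $\E_i$ for expectation given $Z_{\le i}$, $\varphi$ for the standard
Gaussian density on $\R^d$, and
\[
\zeta_i=\big(G(Z_{i+1})-b_i\big)/\sigma
\]
for the normalised residual. In this part we assume \eqref{stiff} and
$\tau\mu<1$, and the positive constants $c,C$ depend only on $d$.

Since $\langle G(z)-G(z'),z-z'\rangle\ge(1-\tau\mu)|z-z'|^2$, the map $G$ is
injective with closed range. Its range is open by invariance of domain, so $G$
is a bijection. Given the past, define
\begin{equation}\label{normalise}
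g(y)=\frac1\sigma\Big[G\Big(v_i+\frac{\sigma y}{1-\tau\mu}\Big)-b_i\Big],
\qquad Y=\frac{(1-\tau\mu)\,\xi_i}{\sigma}.
\end{equation}
Then $g$ is a bijection with
\begin{equation}\label{bilip}
g(0)=0,\qquad |y-y'|\le|g(y)-g(y')|\le\Lambda|y-y'| .
\end{equation}
In particular $0<K(b_i)<\infty$. Conditionally on the past, $Y$ has density
proportional to $e^{-|g|^2/2}$, and $\zeta_i=g(Y)$.

Part \textit{(a)} of the next lemma is the Gaussian comparison of
\citet{teymur18}, applied to the residual rather than the state. Part
\textit{(b)} gains one power of $\Lambda$ over that comparison.

\begin{lemma}\label{lem:step}
(a) The density of $g(Y)$ lies between $\Lambda^{-d}\varphi$ and
$\Lambda^d\varphi$, and $\|g(Y)\|_r\le\sqrt{2d\log\Lambda}+C\sqrt r$.

(b) For $t\ge3$ we have $\Pb(|Y|\ge t)\le C\Lambda^{d-1}e^{-(t-3)^2/2}$, and
$\|Y\|_r\le\sqrt{2(d-1)\log\Lambda}+C\sqrt r$.
\end{lemma}

\begin{proof}
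By \eqref{bilip}, the image of Lebesgue measure under $g$ has a density $w$
with values in $[\Lambda^{-d},1]$. The density of $g(Y)$ is
$w\varphi/\int w\varphi$, which gives the first claim. It follows that
$\Pb(|g(Y)|\ge t)\le C\Lambda^de^{-(t-3)^2/2}$ for $t\ge3$.

For \textit{(b)}, let $m=\min_{|y|\ge t}|g(y)|\ge t$ be attained at $y_*$.
Then
\begin{equation}\label{tailmass}
\int_{|y|\ge t}e^{-|g(y)|^2/2}\dd y\le\int e^{-\max(m,|y|)^2/2}\dd y
\le Cm^de^{-m^2/2}\le Ce^{-(m-1)^2/2}.
\end{equation}
To bound the total mass from below, consider the curve
$y(u)=g^{-1}(u\,g(y_*)/m)$ for $0\le u\le m$. It is $1$-Lipschitz, joins $0$ to
$y_*$, and satisfies $|g(y(u))|=u$. At $u_0=m-t+1$ we have
$|y(u_0)|\ge|y_*|-(t-1)\ge1$. Put $\omega=y(u_0)/|y(u_0)|$.

For each $\theta\in[0,1]$, the hyperplane $\langle y,\omega\rangle=\theta$
meets $y([0,u_0])$. It therefore contains a $(d-1)$-dimensional ball of radius
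$1/\Lambda$ on which $|g|\le u_0+1$. (For $d=1$ this ball is a point, of
measure one.) By Fubini's theorem,
\[
\int e^{-|g(y)|^2/2}\dd y\ge c\,\Lambda^{-(d-1)}e^{-(m-t+2)^2/2}.
\]
Divide \eqref{tailmass} by this bound. Since $m-1$ is the sum of the
non-negative numbers $m-t+2$ and $t-3$, we have
$(m-1)^2-(m-t+2)^2\ge(t-3)^2$, and the tail estimate follows.

Finally, suppose $\Theta\ge0$ satisfies
$\Pb(\Theta\ge t)\le C\Lambda^ne^{-(t-3)^2/2}$ for $t\ge3$. Then
$\Pb(\Theta\ge3+\sqrt{2n\log\Lambda}+t)\le Ce^{-t^2/2}$ for $t\ge0$. Integration
gives both moment bounds.
\end{proof}

If $\tau L\le\frac12$, then $\Lambda\le1+4\tau L\le3$. Since $\varphi$ is
centred, part \textit{(a)} shows in this case that
\begin{equation}\label{bias}
|\E_i\zeta_i|\le\sqrt d\,(\Lambda^d-1)\le C\tau L,\qquad
3^{-d}\varphi\le\text{(conditional density of $\zeta_i$)}\le3^d\varphi .
\end{equation}

When $d=1$, the function $g(y)-y$ is non-decreasing. The next lemma says that
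any bias is then paid for by contraction.

\begin{lemma}\label{lem:scalar}
If $d=1$, then $\E(Y-w)^2\le g(w)^2+3$ for every $w\in\R$.
\end{lemma}

\begin{proof}
By reflection we may take $w=-q\le0$. Then $g(w)=-q-a$ for some $a\ge0$. Put
$m=\sqrt{\pi/2}$ and $F(y)=(y+q)^2-(q+a)^2-3$. Let $I_1,I_2,I_3$ be the
integrals of $Fe^{-g^2/2}$ over $[0,\infty)$, $[-q,0]$ and $(-\infty,-q]$. We
must show that their sum is non-positive.

If $P\le0$ on $[0,t_0]$, $P\ge0$ on $[t_0,\infty)$, and $\ell\ge0$ is
non-increasing, then $P\ell\le P\ell(t_0)$, and so
\begin{equation}\label{crossing}
\int_0^\infty P(t)\ell(t)e^{-t^2/2}\dd t\le
\ell(t_0)\int_0^\infty P(t)e^{-t^2/2}\dd t .
\end{equation}
Take $P=F$ and $\ell(t)=e^{-(g(t)^2-t^2)/2}\le1$, which is non-increasing
because $g(t)-t$ is non-negative and non-decreasing. This gives
$I_1\le\max(0,J)$, where
\[
J=\int_0^\infty F(t)e^{-t^2/2}\dd t=2q-m(2qa+a^2+2)\le2q(1-am)-2m .
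\]
Next, $F(-q-t)\le t^2-1$, and $|g(-q-t)|-t$ is non-negative and non-decreasing
for $t\ge0$. Applying \eqref{crossing} with $P(t)=t^2-1$ gives $I_3\le0$.

For $0\le t\le q$ we have $F(-t)\le t^2-2qt\le0$ and $|g(-t)|\le t+a$. Hence
$I_2\le0$, and also
\[
I_2\le\int_0^q(t^2-2qt)e^{-(t+a)^2/2}\dd t
\le\int_0^\infty(2t^2-2qt)e^{-(t+a)^2/2}\dd t\le2m-2q(1-am)\le-J .
\]
Here we used
$\int_0^\infty te^{-(t+a)^2/2}\dd t\ge\int_0^\infty(u-a)e^{-u^2/2}\dd u=1-am$.
Thus $I_2\le-\max(0,J)$, which completes the proof.
\end{proof}

\section*{Appendix -- Proof of Theorem \ref{thm:fixed}}

Here constants may depend on all the fixed data, but not on $h$, and $h$ is
taken sufficiently small. Note that $\sigma\asymp h^{\rho+1}$ and
$\sigma\sqrt N\asymp h^{\rho+1/2}$.

\paragraph{Well-definedness.}
By \eqref{angle},
\[
|G(z)|^2\ge(1-\kappa)\big(|z|^2+\tau^2|f(z)|^2\big)-2\tau\alpha(1+|z|^2).
\]
Hence there are $\tau_0>0$ and $C_0\ge1$ such that
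\begin{equation}\label{proper}
|z|+\tau|f(z)|\le C_0\big(1+|G(z)|\big)
\qquad\text{for all }z\in\R^d,\ 0\le\tau\le\tau_0 .
\end{equation}
It follows that $0<K(b)<\infty$ for every $b$. Also, the solutions of $G(z)=b$
stay in a fixed ball as $\tau$ decreases to zero, where $G$ is the identity.
Homotopy invariance of the Brouwer degree shows that a solution exists.

Let $R_0=1+\max_t|x(t)|$ and $R_1=2C_0(R_0+2)$. Let $\tilde f=f\circ\Pi$, where
$\Pi$ is the projection onto the ball $\{|z|\le R_1\}$. This field is bounded
and globally Lipschitz, with constant $\tilde L$ say, and has the same solution
$x$. We mark the objects associated with it by a tilde, and assume
$\tau\tilde L\le\frac12$ and $\tau\sup|\tilde f|\le1$. Together with
\eqref{proper}, this gives
\begin{equation}\label{far}
\min\big(|G(z)-b|,\,|\tilde G(z)-b|\big)\ge\frac{|z|}{2C_0}
\qquad\text{if }|b|\le R_0+1,\ |z|\ge R_1 .
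\end{equation}
For such $b$, the equations $G(v)=b$ and $\tilde G(v)=b$ therefore have the
same unique solution. Any history in the ball of radius $R_0$ gives
$b_i=\tilde b_i$ and $|b_i|\le R_0+1$.

For a globally Lipschitz field, the classical AM method converges whenever its
starting values do. Its error is $O(h^{s+1})$ if $x\in C^{s+2}$ and the
starting errors are of that order \citep[Section III.4]{hairer93}. The
classical solution for $\tilde f$ thus stays in the ball of radius
$R_0-\frac12$, and by induction it is the unique classical solution $\bar Z$
for $f$. This proves \textit{(i)}.

\paragraph{The truncated chain.}
We next prove \textit{(ii)} and \textit{(iii)} for $\tilde Z$. The first
follows from $|\tilde\xi_i|\le2\sigma|\tilde\zeta_i|$ and \eqref{bias}. For the
second, put $S_n=\sum_{i=i_0}^{n-1}\tilde\zeta_i$. Summing the definition of
the residuals gives
\begin{equation}\label{summed}
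\tilde Z_n-\tilde Z_{i_0}
-h\sum_{i=i_0}^{n-1}\sum_{j=-1}^{s-1}\beta_j\tilde f(\tilde Z_{i-j})=\sigma S_n .
\end{equation}
The left side vanishes when $\tilde Z$ is replaced by $\bar Z$. Subtracting,
\[
(1-\tau\tilde L)|\tilde Z_n-\bar Z_n|\le
Ch\sum_{i<n}|\tilde Z_i-\bar Z_i|+\sigma|S_n|,
\]
and the discrete Gr\"onwall inequality gives
$\max_n|\tilde Z_n-\bar Z_n|\le C\sigma\max_n|S_n|$.

Let $S'_n=\sum_{i=i_0}^{n-1}(\tilde\zeta_i-\E_i\tilde\zeta_i)$. By
\eqref{bias}, $|S_n-S_n'|\le CN\tau\tilde L\le C$. The increments of the
martingale $S'$ have uniformly Gaussian conditional tails, so each coordinate
$u$ of an increment satisfies $\E_ie^{\theta u}\le e^{C\theta^2}$ for all real
$\theta$. The maximal inequality for the associated exponential
supermartingales gives $\Pb(\max_n|S'_n|>t\sqrt N)\le Ce^{-ct^2}$. Therefore
\begin{equation}\label{subgauss}
\Pb\Big(\max_n|\tilde Z_n-\bar Z_n|>t\sigma\sqrt N\Big)\le Ce^{-ct^2},
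\qquad t\ge0 .
\end{equation}
Write $\Theta=\max_n|\tilde Z_n-X_n|$. From \eqref{subgauss} we obtain
\begin{equation}\label{twosided}
\|\Theta\|_r\le E_h+C_r\sigma\sqrt N,\qquad \E\Theta\ge E_h-C\sigma\sqrt N .
\end{equation}

For a second lower bound, let $\sigma w$ be the deterministic vector obtained
by replacing $\tilde Z$ by $X$ on the left of \eqref{summed}, with $n=N$. Then
$\sigma|S_N-w|\le C\Theta$. By the lower density bound in \eqref{bias},
$\E|S'_N|^2\ge cN$. Since $\E|S'_N|^4\le CN^2$, H\"older's inequality gives
$\E|S'_N|\ge c\sqrt N$. As $S'_N$ is centred, $|w|\le\E|S'_N-w|$, and so
$\E|S'_N|\le2\E|S'_N-w|$. Hence $\E|S_N-w|\ge c\sqrt N-C$, and
$\E\Theta\ge c\sigma\sqrt N$. Combining this with \eqref{twosided} proves
\textit{(iii)} for $\tilde Z$.

\paragraph{Coupling.}
Let $|b|\le R_0+1$. The unnormalised stepping densities for $f$ and $\tilde f$
agree on $\{|z|\le R_1\}$. By \eqref{far}, each has mass at most
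$C\sigma^de^{-c/\sigma^2}$ outside this ball. Moreover
$\tilde K(b)\ge c\sigma^d$, because $\tilde G-b$ is $2$-Lipschitz and has a
zero. The two stepping laws are therefore within $Ce^{-c/\sigma^2}$ in total
variation.

Couple $Z$ and $\tilde Z$ maximally at each step for as long as they agree, and
independently afterwards. Let $\mathcal B$ be the event that $Z\ne\tilde Z$ or
$\max_n|\tilde Z_n|>R_0$. By \eqref{subgauss},
\begin{equation}\label{rare}
\Pb(\mathcal B)\le CNe^{-c/\sigma^2}+Ce^{-c/(N\sigma^2)}
\le C\exp(-ch^{-1-2\rho}).
\end{equation}

\paragraph{The size of an excursion.}
Now let $b$ be arbitrary, and let $Z'$ have the density \eqref{kernel} with
$b_i=b$. Put $m=1+|b|+C_1$, where $C_1$ bounds $|G|$ on the unit ball for all
$\tau\le\tau_0$. Integrating over that ball gives
$K(b)\ge ce^{-m^2/(2\sigma^2)}$. For an integer $n\ge2$, the set
$\{|G-b|\le(n+1)m\}$ has volume at most $C(nm)^d$, by \eqref{proper}. Since
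$\sigma\le1\le m$,
\[
\Pb\big(nm<|G(Z')-b|\le(n+1)m\big)\le C(nm)^de^{-(n^2-1)m^2/2}\le Ce^{-n^2/4}.
\]
Thus $\|G(Z')\|_r\le C_r(1+|b|)$, however fast $f$ grows.

Let $Q_i=1+|Z_i|+\tau|f(Z_i)|$, so that $1+|b_i|\le C\sum_{j=0}^{i_0}Q_{i-j}$.
The last estimate and \eqref{proper} give
$\|Q_{i+1}\|_r\le C_r\max_{j\le i}\|Q_j\|_r$, and consequently
$\|\max_iQ_i\|_r\le e^{C_r/h}$. Every root satisfies $|v_i|\le C_0(1+|b_i|)$,
so both $|\xi_i|$ and $|Z_i-X_i|$ are at most $C\max_jQ_j$. By \eqref{rare} and
the Cauchy--Schwarz inequality,
\[
\big\|\mathbf 1_{\mathcal B}\max_jQ_j\big\|_r\le
C\exp\Big(\frac{C_{2r}}h-\frac{c}{2r\,h^{1+2\rho}}\Big).
\]
As $\rho>0$, this decays faster than any power of $h$. So do
$\|\mathbf 1_{\mathcal B}\Theta\|_r$ and
$\|\mathbf 1_{\mathcal B}\tilde\xi_i\|_r$. Outside $\mathcal B$ we have
$Z=\tilde Z$ and $\xi_i=\tilde\xi_i$. The upper bounds, and the lower bound for
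$r=1$, therefore pass from $\tilde Z$ to $Z$. The lower bound for $r>1$ follows
by Jensen's inequality. This proves \textit{(ii)} and \textit{(iii)}. \qed

\section*{Appendix -- Proof of Theorem \ref{thm:stiff}}

Statement \textit{(i)} follows from \eqref{normalise}, \eqref{bilip} and
Lemma~\ref{lem:step}\textit{(b)}.

For the remaining statements put $\delta_n=Z_n-\bar Z_n$ and
$D_n=G(Z_n)-G(\bar Z_n)$, both zero at $n=0$. Since $\tau\mu\le\frac12$, we
have $(1-\tau\mu)^{-1}\le e^{2\mu h}$, and so $|\delta_n|\le e^{2\mu h}|D_n|$.
Let $\bar b_n$ be the analogue of $b_n$ for $\bar Z$, and $W_n=b_n-\bar b_n$.
We claim that
\begin{equation}\label{recursion}
D_{n+1}=W_n+\sigma\zeta_n,\qquad |W_n|\le e^{2\mu h}|D_n| .
\end{equation}
The identity is the definition of $\zeta_n$. For $s=0$ the inequality holds
because $W_n=\delta_n$. For $s=1$,
\[
|W_n|^2=|D_n|^2+4\tau\langle f(Z_n)-f(\bar Z_n),\delta_n\rangle
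\le\Big(\frac{1+\tau\mu}{1-\tau\mu}\Big)^2|D_n|^2,
\]
and the ratio in brackets is at most $e^{3\tau\mu}\le e^{2\mu h}$.

To prove \textit{(ii)} for $s=1$, iterate \eqref{recursion} to get
$\max_n|\delta_n|\le e^{2\mu T}\sigma\sum_{n<N}|\zeta_n|$. Then apply
Minkowski's inequality and Lemma~\ref{lem:step}\textit{(a)}, noting that
$N\sigma=\beta T\eta$. For $s=0$ we have
$|v_n-\bar Z_{n+1}|\le|\delta_n|/(1-\tau\mu)$. With $Y_n$ denoting the variable
in \eqref{normalise} at step $n$, this gives
$|\delta_{n+1}|\le e^{2\mu h}(|\delta_n|+\sigma|Y_n|)$. We conclude in the same
way from Lemma~\ref{lem:step}\textit{(b)}.

To prove \textit{(iii)}, apply Lemma~\ref{lem:scalar} conditionally, with
$w=(1-\tau\mu)(\bar Z_{n+1}-v_n)/\sigma$. Then $g(w)=-\delta_n/\sigma$, so
\[
(1-\tau\mu)^2\,\E_n\delta_{n+1}^2\le\delta_n^2+3\sigma^2 .
\]
Iterating gives $\E\delta_n^2\le3N\sigma^2e^{4\mu T}=3Th\eta^2e^{4\mu T}$.

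To prove \textit{(iv)}, square the identity in \eqref{recursion}. As $W_n$ is
determined by the past, \eqref{bias} gives
\[
\|D_{n+1}\|_2^2\le\big(e^{2\mu h}\|D_n\|_2+C\sigma\tau L\big)^2+C^2\sigma^2 .
\]
The numbers $u_n=e^{-2\mu h(n-1)}\|D_n\|_2/(C\sigma)$ thus satisfy $u_0=0$ and
$u_{n+1}^2\le(u_n+\tau L)^2+1$. By induction $u_n\le n\tau L+\sqrt n$. Hence
$\|\delta_n\|_2\le Ce^{2\mu T}\sigma(N\tau L+\sqrt N)$, as required. \qed

\section*{Appendix -- Proof of Theorem \ref{thm:lower}}

Put $\lambda=\tau L/2$, $M=\log\lambda$ and $R=\sqrt{2a\log(hL)}$. Throughout,
$\lambda$ is large, constants depend only on $d$, and $o(1)$ refers to
$\lambda\to\infty$ with $d,a,\nu$ fixed. In particular
$e^{-(R+O(1))^2/2}=\lambda^{-a+o(1)}$.

\paragraph{The vector field.}
Write $z=(u,y)\in\R\times\R^{d-1}$ and $e_1=(1,0)$. Let $\Gamma$ be the convex
hull of the point $-e_1$ and the disc $\{(0,y):|y|\le M\}$, and let
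$\Pi_\Gamma$ be the projection onto $\Gamma$. Define
\[
A(z)=\Pi_\Gamma(\lambda z)+\lambda\min(u+1,0)\,e_1,\qquad
f(z)=\frac\sigma\tau\big(\beta Re_1-A(z/\sigma)\big).
\]
The map $\Pi_\Gamma$ is monotone and $1$-Lipschitz, and it is the gradient of
$\frac12|z|^2-\frac12\operatorname{dist}(z,\Gamma)^2$. So $A$ is the
$2\lambda$-Lipschitz gradient of a convex function, and $-f$ is the
$L$-Lipschitz gradient of a convex function. Since $A(u,0)=0$ for $u\ge0$, the
solution from the origin is $x(t)=t\sigma Re_1/h$, and
$\bar Z_n=X_n=n\sigma Re_1$.

Put $w(u)=\max(-u,0)/M+M/\lambda$. We need two values of the projection:
\begin{equation}\label{proj}
\Pi_\Gamma(\lambda z)=
\begin{cases}
-e_1&\text{if }M|y|\le-u-1/\lambda,\\
(0,My/|y|)&\text{if }|y|\ge w(u).
\end{cases}
\end{equation}
To verify a proposed value $p$, it suffices to check that
$\langle\lambda z-p,p'-p\rangle\le0$ for $p'=-e_1$ and for $p'$ in the disc. In
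the first case this reduces to $\lambda u+1+\lambda M|y|\le0$. In the second it
reduces to $\lambda|y|\ge M$ and $-\lambda u\le M(\lambda|y|-M)$. We also
note that the first component of $A$ satisfies
$A_1(z)\le\lambda\min(u+1,0)\le0$.

\paragraph{One step.}
Let $z_n=Z_n/\sigma$. For $s\in\{0,1\}$, the conditional law of $z_{n+1}$ is
proportional to
\[
\mathfrak m(\mathrm dz)=\exp\big(-\tfrac12|z+A(z)-q|^2\big)\dd z,\qquad
q=z_n-sA(z_n)+Re_1 .
\]
Define the trap $U$ and its core $V\subset U$ by
\[
U=\{-1-M/\lambda\le u\le0,\ |y|<w(u)\},\qquad
V=\{u\ge-1,\ M|y|\le-u-1/\lambda\}.
\]
We have $0\in U$, $|z|\le2$ on $U$, and $A=-e_1$ on $V$. Therefore
\begin{equation}\label{centre}
|q-Re_1|\le3
\end{equation}
if $s=0$ and $z_n\in U$, or if $s=1$ and $z_n\in V\cup\{0\}$. We estimate
$\mathfrak m$ uniformly under \eqref{centre}.

The set $V$ has volume at least $cM^{1-d}$, and on it the residual $z+A(z)-q$
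has norm at most $R+6$. The set $U\setminus V$ has volume at most
$CM/\lambda$, and on it the first component of the residual is at most
$-(R-3)$. Hence
\begin{equation}\label{inside}
\mathfrak m(V)\ge\lambda^{-a+o(1)},\qquad
\mathfrak m(U\setminus V)\le\lambda^{-1-a+o(1)} .
\end{equation}
By monotonicity, $u\mapsto u+A_1(u,y)$ has slope at least one. So for each $y$,
\[
\int_\R\exp\big(-\tfrac12(u+A_1(u,y)-q_1)^2\big)\dd u\le\sqrt{2\pi}.
\]
We now divide the complement of $U$ into three parts.
\begin{itemize}
\item The channel $\{u>0,\ |y|<M/\lambda\}$ has mass at most
$C(M/\lambda)^{d-1}$, by the last display.
\item On $\{|y|\ge w(u)\}$, the transverse part of the residual has norm at
least $|y|+M-3$, by \eqref{proj}. Integrating first in $u$, the mass is at most
$Ce^{-(M-3)^2/2}$.
\item On $\{u<-1-M/\lambda,\ |y|<w(u)\}$, the first component of the residual
is at most $u-M$. The mass is at most
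$C\int_1^\infty(1+t)^{d-1}e^{-(t+M)^2/2}\dd t\le Ce^{-M^2/2}$.
\end{itemize}
Since $M=\log\lambda$, the last two bounds decay faster than any power of
$\lambda$. Dividing by $\mathfrak m(V)$ and using \eqref{inside}, we find that
under \eqref{centre}
\begin{equation}\label{escape}
\Pb(z_{n+1}\notin U\mid z_n)\le\lambda^{a-(d-1)+o(1)},\qquad
\Pb(z_{n+1}\in U\setminus V\mid z_n)\le\lambda^{-1+o(1)} .
\end{equation}

\paragraph{All steps.}
We have $N\le\lambda^{\nu+o(1)}$. For $s=0$, summing \eqref{escape} over the
possible first exit times shows that $z_1,\dots,z_N$ all lie in $U$, except
with probability at most $\lambda^{\nu+a-(d-1)+o(1)}$. For $s=1$ they all lie
in $V$, except with probability at most
$\lambda^{\nu+a-(d-1)+o(1)}+\lambda^{\nu-1+o(1)}$. Our hypotheses make these
exponents negative, so the probabilities are at most $\varepsilon/2$ once
$\lambda_0$ is large. On the remaining event the first coordinate of $Z_N$ is
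non-positive, and so $|Z_N-X_N|\ge N\sigma R=\beta T\eta R$.

\paragraph{Smoothing.}
Let $\chi$ be a smooth probability density with compact support in $\{u>0\}$,
even in $y$, and put $A^\theta(z)=\int A(z+\theta z')\chi(z')\dd z'$ for
$\theta>0$. This is the $2\lambda$-Lipschitz gradient of a smooth convex
function. For $u\ge0$, $A(u,y)$ is the projection of $(0,\lambda y)$ onto the
disc, which is odd in $y$. Thus $A^\theta(u,0)=0$ for $u\ge0$, and $x$ and
$\bar Z$ are unchanged when $A^\theta$ replaces $A$.

As $\theta\to0$, $A^\theta\to A$ uniformly. The normalising constants converge
by dominated convergence, so the joint density of $(z_1,\dots,z_N)$ converges
pointwise. By Scheff\'e's lemma the laws converge in total variation. A
sufficiently small $\theta$ therefore changes the probability above by less
than $\varepsilon/2$. \qed

\section*{Appendix -- Proofs of the Corollary and the Proposition}

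\begin{proof}[Proof of the Corollary]
The upper bounds are Theorem~\ref{thm:stiff}\textit{(ii)} with $\mu=0$. For the
lower bound in \textit{(i)}, the condition on $\gamma$ allows us to choose
$\nu>1/(\gamma-1)$ and $a>0$ admissible in Theorem~\ref{thm:lower}. Then
$N=T/h\le(hL)^\nu$ for small $h$, and that theorem applies. In \textit{(ii)},
$N\le(hL)^\nu$ holds eventually for every $\nu>0$. The lower limit of
$\mathcal E/(T\eta\sqrt{2\log(hL)})$ is therefore at least
$(1-\varepsilon)\sqrt a$ for all $a<d-1$ and $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of the Proposition]
Affine polynomials satisfy \eqref{angle}, as do those of odd degree with
negative leading coefficient. After the change of variable $z\mapsto-z$ if
necessary, we may thus assume that $f$ has leading term $az^m$ with $a>0$ and
$m\ge2$. As $G$ is a non-constant polynomial, \eqref{kernel} is well defined.

Fix $R>0$. While the chain remains in $[-R,R]$, we have $|b_i|\le R+1$ for
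small $h$. Put $z_h=(a\tau)^{-1/(m-1)}$. As $h\to0$, the polynomial
$w\mapsto(G(z_hw)-b)/z_h$ converges coefficientwise to $w-w^m$, uniformly in
$|b|\le R+1$. The limit has a simple zero at $w=1$, with derivative $1-m$. So
$G-b$ has a zero $v\sim z_h\to\infty$, and $|G'|\le m$ on $[v-1,v+1]$ for small
$h$. This interval has unnormalised mass at least $c\sigma$.

On $[-R,R]$ we have $G'\ge\frac12$, so the unnormalised mass there is at most
$2\sqrt{2\pi}\,\sigma$. Each step therefore leaves $[-R,R]$ with conditional
probability at least some $c'>0$ independent of $h$. Hence
$\Pb(\max_i|Z_i|\le R)\le(1-c')^{N-i_0}\to0$.
\end{proof}

\end{document}
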